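# Extremal Indices as a Criterion for Geometric and Polynomial Ergodicity of Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary, irreducible, aperiodic Markov chains on the line, without assuming reversibility. Suppose first that the chain is stochastically monotone in its tails and that compact sets are small. If the extremal indices of the tails exist, the chain is geometrically ergodic exactly when they are positive. Whether or not they exist, polynomial ergodicity of each order is equivalent to a moment condition on the finite-level extremal index.

Suppose next that the chain and its time reversal are both monotone, as they are for totally positive kernels. Then geometric ergodicity is equivalent to positivity of the lower extremal indices, with no existence or small-set assumption. For these chains we prove the sharp inequality $\sigma^2\le\lambda$, where $\sigma$ is the norm of the kernel on centred $L^2$ functions and $\lambda$ is the decay rate of the autocovariances of exceedances. We also show that $1-\sigma^2$ is within a factor 4 of the least finite-level extremal index.

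Keywords: Extremal Index; Geometric Ergodicity; Stochastic Monotonicity; Total Positivity; MCMC.

## 1 Introduction

The extremal index $\theta$ of a stationary sequence is the reciprocal mean size of its clusters of large values. Roberts, Rosenthal and Sousa [26] asked whether, for a Markov chain, $\theta=0$ corresponds to failure of geometric ergodicity. They found $\theta=0$ for a Metropolis chain on the Cauchy density, and deduced $\theta>0$ from a non-decreasing drift function together with overshoot and growth conditions.

Positivity also follows from suitable drift conditions for regularly varying chains [14], and $\theta=0$ is known for heavy-tailed queues and Metropolis chains [1, 6]. These results pass from the dynamics of the chain to its extremes. Our aim is an equivalence, in which the extremes of the chain itself give its rate of convergence.

Some structure is needed for this, and we show that monotonicity suffices. For stationary, irreducible, aperiodic chains on the line we prove the following.

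1. Let the chain be monotone in its tails, with compact sets small. If the extremal indices exist, they are positive if and only if the chain is geometrically ergodic (Theorem 4.2). Without assuming existence, their finite-level versions decide which polynomial rates hold (Theorem 6.1).

2. Let the chain be *doubly monotone*, meaning that it and its time reversal are monotone. Then geometric ergodicity, positivity of the lower extremal indices and strict contraction in $L^2$ are equivalent (Theorem 5.3). This class contains the strongly stochastically monotone chains of [26]. For those, the total variation rate $\rho$ satisfies
$$\Theta/8\le 1-\rho\le 4\Theta,$$
where $\Theta$ is the least finite-level extremal index (Corollary 5.1).

The main obstacle is non-reversibility. Geometric ergodicity implies an $L^2$ spectral gap for reversible chains [25], but not in general [13]. We remove the obstacle for doubly monotone chains by a reverse of Weyl's inequality (Theorem 5.1). For a finite chain of this kind, it says that the second singular value in $L^2(\pi)$ is at most the square root of the second largest eigenvalue modulus.

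The closest earlier criteria are Maz'ya's capacitary criterion for symmetric forms [18] and the Hardy criterion for birth and death chains [21]. Hermon [10] relates relaxation times to hitting times of arbitrary sets, whereas we use only half-lines. Lund and Tweedie [17] obtain rates for monotone chains from the return time to a lowest state. Geometric ergodicity is known for several tail-dependent copula families [2, 3]. Sources of individual techniques are given where they are used.

Section 2 expresses the extremal index through excursions, and Section 3 shows why hypotheses are needed. Sections 4, 5 and 6 treat geometric ergodicity, quantitative rates and polynomial rates. Section 7 applies the results, mostly to MCMC.

## 2 The Extremal Index of a Monotone Chain

Throughout, $\{X_n,n\in\mathbb Z\}$ is a stationary, $\pi$-irreducible, aperiodic Markov chain with kernel $P$ and marginal law $\pi$. Its state space $\mathcal X$ is an interval of $\mathbb R$ or $\mathbb Z$ with at least two points. We assume that $\pi(-\infty,x]>0$ and $\pi[x,\infty)>0$ for all $x\in\mathcal X$.

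The right end is *open* if $\mathcal X$ has no largest point. An *upper set* is a non-empty set $\mathcal X\cap(u,\infty)$ or $\mathcal X\cap[u,\infty)$. Every definition and result for the right end applies to the left end by reflection.

Write $M_n=\max(X_1,\dots,X_n)$ and
$$\beta(n)=\int\|P^n(x,\cdot)-\pi\|_{TV}\,\pi(dx),$$
where the norm is the supremum over sets. Then $\beta(n)\downarrow0$. Inner products and unlabelled norms are those of $L^2(\pi)$. A star refers to the time-reversed chain.

**Definition 2.1** *$P$ is* monotone *if $P(x,A)$ is non-decreasing in $x\in\mathcal X$ for every upper set $A$. It is* monotone at the right end *if this holds for all upper sets $A\subseteq(c,\infty)$, for some non-maximal $c\in\mathcal X$. It is* tail monotone *if it is monotone at each open end. We add the word* doubly *when a version of $P^*$ has the same property.*

A reversible monotone chain is doubly monotone. Following [26], call $P$ *strongly stochastically monotone* (SSM) if it has a density $k$, relative to a $\sigma$-finite measure, such that
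$$k(x,y)k(x',y')\ge k(x,y')k(x',y)\qquad(x<x',\ y<y').$$
This is total positivity of order two. It implies monotonicity and is inherited by the $n$-step densities [12]. It also passes to the reversed density, which differs from $k$ only by a normalization. Extending $P^*$ to the exceptional null set by monotone limits shows that SSM chains are doubly monotone. They need not be reversible.

Suppose $P$ is monotone at the right end, and fix $c$ as in Definition 2.1. Any higher non-maximal level will also do, and for monotone $P$ any non-maximal level will do. Put
$$D=\mathcal X\cap(c,\infty),\quad \tau=\min\{n\ge0:X_n\notin D\},\quad Qf=\mathbf 1_DP(\mathbf 1_Df),\quad G=\sum_{n\ge0}Q^n .$$

Let $\nu$ be the law of the excursion $(X_0,\dots,X_{\tau-1})$ on the event $\{X_{-1}\notin D,\ X_0\in D\}$. It is a finite measure under which the path is Markov. Decomposing according to the starting time of the current excursion gives Kac's formula: for $\Phi\ge0$,
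$$\mathbf E[\Phi(X_0,\dots,X_{\tau-1});X_0\in D]=\nu\Big[\sum_{n<\tau}\Phi(X_n,\dots,X_{\tau-1})\Big].\tag{2.1}$$

For an upper set $A\subseteq D$, let $T_A$ be its first entrance time, and define
$$H_A(x)=\mathbf P_x(T_A<\tau),\qquad \operatorname{cap}(A)=\nu(T_A<\tau).$$
The capacity is positive by (2.1). It is the same for the reversed chain, since reversing the excursions turns $\nu$ into $\nu^*$. Counting last visits to $A$ in (2.1) gives
$$\theta(A):=\frac{\operatorname{cap}(A)}{\pi(A)}=\mathbf P(X_n\notin A\text{ for }0<n<\tau\mid X_0\in A).\tag{2.2}$$
We call $\theta(A)$ the *finite-level extremal index*. It does not decrease when $c$ is raised.

Let $\mathcal K$ be the cone of non-decreasing functions $\mathcal X\to[0,\infty]$ that vanish off $D$.

**Lemma 2.1** *Let $A\subseteq D$ be an upper set and $f\in\mathcal K$.*

*(i) $Pf$ is non-decreasing, and $Qf$, $Gf$ and $H_A$ belong to $\mathcal K$.*

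*(ii) The function $e_A=(I-Q)H_A$ vanishes off $A$ and is non-increasing on $A$. Moreover,*
$$\operatorname{cap}(A)=\pi(e_A)=\langle H_A,(I-P)H_A\rangle .$$

*(iii) $\nu[\max_{n<\tau}f(X_n)]=\int_0^\infty\operatorname{cap}\{f>s\}\,ds$.*

*(iv) If $A=[x,\infty)$ with $x\in D$, then $\operatorname{cap}(A)\,Gf(x)\le\pi(fH_A^*)\le\pi(f)$.*

Proof: For (i), write $f=\int_0^\infty\mathbf 1_{\{f>s\}}ds$, and note that $H_A$ is the increasing limit of the iteration $H\mapsto\max(\mathbf 1_A,QH)$ started at 0. Part (ii) follows from $e_A=\mathbf 1_A(1-PH_A)$ and (2.2). Part (iii) is Fubini's theorem.

For (iv), consider $\nu[\sum_{T_A\le n<\tau}f(X_n)]$. By the strong Markov property and (i), it is at least $\operatorname{cap}(A)Gf(x)$. By the decomposition used for (2.1), it equals the expectation of $f(X_0)$ on the event that the current excursion has visited $A$ by time 0. That expectation is $\pi(fH^*_A)$. ∎

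The next lemma is a version of the characterizations of O'Brien [23] and Rootzén [27].

**Lemma 2.2** *If the right end is open and $P$ is monotone there, then as $\pi(A)\to0$ through upper sets,*
$$\sup_{n\ge1}\big|\mathbf P(M_n\notin A)-e^{-n\operatorname{cap}(A)}\big|\to0 .$$

Proof: Put $\kappa=\operatorname{cap}(A)$ and $\eta=\pi(H_A)$. Both tend to 0, the latter because excursions are finite. For $x\notin D$ and $y\in D$ we have $PH_A(x)\le PH_A(y)\le H_A(y)$. Integrating $y$ against the initial law of $\nu$ gives $PH_A(x)\le\kappa/\operatorname{cap}(D)$.

Let $E_i$ be the event that $X_i\notin D$ and an excursion meeting $A$ starts at time $i+1$. Then $\mathbf P(E_i)=\kappa$. For $i<j$, the Markov property at time $j$ gives $\mathbf P(E_i\cap E_j)\le\kappa^2/\operatorname{cap}(D)$.

The events $\{M_n\in A\}$ and $\bigcup_{0\le i<n}E_i$ can differ only if the excursion in progress at time 0 or time $n$ goes on to meet $A$. This has probability at most $2\eta$. By Bonferroni's inequalities,
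$$|\mathbf P(M_n\in A)-n\kappa|\le (n\kappa)^2/\operatorname{cap}(D)+2\eta.\tag{2.3}$$

Take $n=\lfloor t/\kappa\rfloor$ and divide $\{1,\dots,n\}$ into $k$ blocks. Deleting $l$ times from each block shows that
$$\mathbf P(M_n\notin A)-\mathbf P(M_{\lfloor n/k\rfloor}\notin A)^k=O\big(kl\pi(A)+k\beta(l)\big).$$
Apply (2.3) to one block, and let $\pi(A)\to0$, $l\to\infty$ and $k\to\infty$ in that order. This gives $\mathbf P(M_n\notin A)\to e^{-t}$. Monotonicity in $t$ makes the convergence uniform. ∎

**Definition 2.2** *The* lower *and* upper extremal indices *of an open right end are $\underline\theta=\liminf\theta(A)$ and $\overline\theta=\limsup\theta(A)$, as $\pi(A)\to0$.*

By Lemma 2.2, these are the lower and upper limits of $-\log\mathbf P(M_{\lfloor1/\pi(A)\rfloor}\notin A)$, so they do not depend on $c$.

The chain has extremal index $\theta$ in Leadbetter's sense [16] if for each $t>0$ there are levels $u_n$ with $n\pi(u_n,\infty)\to t$ and $\mathbf P(M_n\le u_n)\to e^{-\theta t}$. In that case $\underline\theta=\overline\theta=\theta$. Indeed, Lemma 2.2 gives $\theta((u_n,\infty))\to\theta$. Every upper set of small enough mass lies between two consecutive sets of this sequence, whose masses have ratio tending to 1, and capacity is monotone.

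We say that the index *exists* whenever $\underline\theta=\overline\theta$.

## 3 Two Geometrically Ergodic Chains with Long Clusters

We call the chain *geometrically ergodic* if $\beta(n)=O(\rho^n)$ for some $\rho<1$. This is equivalent to geometric convergence from $\pi$-almost every point [22]. Without monotonicity, it does not make the extremal index positive.

**Example 3.1** Split the positive integers into consecutive blocks $I_k$ of length $k$. From 0 the chain jumps to the first point of $I_k$ with probability $2^{-k}$, steps through $I_k$, and returns to 0. The return time is aperiodic with a geometric tail, so the chain is geometrically ergodic.

For $x\in I_k$ and $A=[x,\infty)$, both $\pi\{x\}$ and $\mathbf P(X_0\notin A,X_1\in A)$ are of order $2^{-k}$, while $\pi(A)$ is of order $k2^{-k}$. Hence Leadbetter's levels $u_n$ exist. The bound
$$\mathbf P(M_n\in A)\le\pi(A)+n\mathbf P(X_0\notin A,X_1\in A)$$
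then gives $\theta=0$.

Monotonicity in one direction of time still allows the lower index to vanish.

**Example 3.2** Let $X_n=\max(X_{n-1}-1,Z_n)$ on $\{0,1,\dots\}$. The $Z_n$ are i.i.d., equal to $k^2$ with probability $2^{-k^2}$ for $k\ge1$, and equal to 0 otherwise. The chain is monotone and finite sets are small.

Since $X_0=\sup_{j\ge0}(Z_{-j}-j)$, the law $\pi$ has a geometric tail. Two copies driven by the same $Z_n$ agree once $n$ exceeds both starting points, so the chain is geometrically ergodic.

The set $A=((k-1)^2,\infty)$ has mass at least $1-(1-2^{-k^2})^{2k-1}$, and it can be entered only when $Z_n\ge k^2$. By stationarity,
$$\theta(A)\le\mathbf P(X_1\notin A\mid X_0\in A)=O(1/k).$$
Thus $\underline\theta=0$, and $P$ has norm 1 on centred $L^2$ functions.

## 4 Extremal Index and Geometric Ergodicity

We use two standard facts [20, Chapter 15; 22]. A drift condition $PV\le(1-a)V+b\mathbf 1_C$, with $V\ge1$ finite, $a>0$ and $C$ small, implies geometric ergodicity. Geometric ergodicity implies that, in stationarity, the hitting time of any set of positive mass has a geometric tail.

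In the lemmas of this section, $P$ is monotone at the right end. Define
$$\gamma_c=1-\limsup_n\mathbf P(X_0>c,\dots,X_n>c)^{1/n},\qquad \vartheta_c=\inf_{A\subseteq D}\theta(A),$$
the infimum being over upper sets. Both quantities are unchanged by time reversal.

At an open end, let $\gamma$ be the increasing limit of $\gamma_c$ as $c$ tends to that end. It is the geometric rate at which the chain leaves its tail.

**Lemma 4.1** *If $0<a<\gamma_c$, there is an integrable $V\in\mathcal K$ with $V\ge\mathbf 1_D$ and $QV\le(1-a)V$. Conversely, the existence of such a $V$ implies $\gamma_c\ge a$.*

Proof: We have $\pi(Q^n\mathbf 1_D)=\mathbf P(\tau>n)$. For the first claim take $V=\sum_n(1-a)^{-n}Q^n\mathbf 1_D$. For the second, $\pi(Q^n\mathbf 1_D)\le(1-a)^n\pi(V)$. ∎

**Lemma 4.2** *At an open end, $\gamma_c\le\overline\theta$.*

Proof: Take $a$ and $V$ from Lemma 4.1, so that $GV\le V/a$. Given $t>\overline\theta$, choose an upper set $A\subseteq D$ such that $\theta(B)\le t$ for all upper sets $B\subseteq A$. By (2.1), the strong Markov property and Lemma 2.1(iii),
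$$\pi(V\mathbf 1_A)\le\nu[GV(X_{T_A});T_A<\tau]\le\frac1a\,\nu\Big[\max_{n<\tau}(V\mathbf 1_A)(X_n)\Big]\le\frac ta\,\pi(V\mathbf 1_A).$$
Hence $a\le t$. ∎

In the other direction, the extremal index produces a drift function.

**Lemma 4.3** *Let $0<a<\vartheta_c/8$ and $f\in\mathcal K\cap L^2$. There is $W\in\mathcal K\cap L^2$ with $W\ge f$ and $QW\le(1-a)W$. In particular, $\gamma_c\ge\vartheta_c/8$.*

Proof: For $0<z<1$ let $h=\sum_nz^nQ^nf\in\mathcal K\cap L^2$. On an excursion put
$$S_n=\sum_{n\le k<\tau}z^{k-n}f(X_k),\qquad Z=\max_{n<\tau}S_n .$$
Expanding $S_n^2$ gives $Z^2\le2\sum_{k<\tau}f(X_k)S_k$. Hence $\nu[Z^2]\le2\langle f,h\rangle$ by (2.1).

For $n<\tau$, $h(X_n)$ is the conditional expectation of $S_n$ given the path up to time $n$, so it is at most that of $Z$. Lemma 2.1(iii) and Doob's inequality give
$$\vartheta_c\|h\|^2\le\nu\Big[\max_{n<\tau}h(X_n)^2\Big]\le4\nu[Z^2]\le8\|f\|\,\|h\|.$$
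Letting $z\uparrow1$ shows that $\|Gf\|\le(8/\vartheta_c)\|f\|$ on $\mathcal K\cap L^2$.

Since $G$ preserves $\mathcal K$, this bound can be iterated, and $U=\sum_ka^kG^kf$ lies in $\mathcal K\cap L^2$. The function $W=GU$ satisfies $f\le U\le W\le U/a$. Therefore $QW=W-U\le(1-a)W$. For the last claim take $f=\mathbf 1_D$ and use Lemma 4.1. ∎

Both bounds improve when the reversed chain is monotone too.

**Lemma 4.4** *If $P^*$ also satisfies Definition 2.1 at level $c$, then*
$$\vartheta_c/4\le\gamma_c\le\vartheta_c .$$
*If also $\vartheta_c>0$, then $G$ has norm at most $4/\vartheta_c$ on $L^2$.*

Proof: Let $0<a<\gamma_c$, and let $V$ be given by Lemma 4.1 for the reversed chain. For any upper set $A\subseteq D$,
$$a\,\pi(V\mathbf 1_A)\le a\langle V,H_A\rangle\le\langle(I-Q^*)V,H_A\rangle=\langle V,e_A\rangle\le\theta(A)\,\pi(V\mathbf 1_A).$$
The last step is Chebyshev's association inequality on $A$, where $V$ is non-decreasing and $e_A$ is non-increasing. Thus $\gamma_c\le\vartheta_c$.

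Now suppose $\vartheta=\vartheta_c>0$, and let $w(x)=\mathbf 1_D(x)\,\pi[x,\infty)^{-1/2}$. Since $\pi\{x:\pi[x,\infty)\le s\}\le s$, we have $\pi(w\mathbf 1_B)\le2\pi(B)^{1/2}$ for every $B$.

Fix $x\in D$ and $A=[x,\infty)$. For $0<s<1$, the set $B_s=\{H_A^*>s\}$ is an upper set, by Lemma 2.1(i) for $P^*$. A reversed excursion that enters $B_s$ then meets $A$ with probability at least $s$. Hence
$$s\,\vartheta\,\pi(B_s)\le s\operatorname{cap}(B_s)\le\operatorname{cap}(A).$$
By Lemma 2.1(iv),
$$\operatorname{cap}(A)\,Gw(x)\le\int_0^1\pi(w\mathbf 1_{B_s})\,ds\le\int_0^12\Big(\frac{\operatorname{cap}(A)}{s\vartheta}\Big)^{1/2}ds=4\Big(\frac{\operatorname{cap}(A)}{\vartheta}\Big)^{1/2}.$$
As $\operatorname{cap}(A)\ge\vartheta\pi(A)$, this gives $Gw\le(4/\vartheta)w$.

By symmetry $G^*w\le(4/\vartheta)w$, and Schur's test gives the norm bound. Finally, $W=Gw$ is integrable and $QW=W-w\le(1-\vartheta/4)W$. Lemma 4.1 gives $\gamma_c\ge\vartheta/4$. ∎

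**Theorem 4.1** *At an open end where $P$ is monotone,*
$$\underline\theta/8\le\gamma\le\overline\theta .$$
*At an open end where $P$ is doubly monotone,*
$$\underline\theta/4\le\gamma\le\underline\theta .$$

Proof: We have $\vartheta_c\le\underline\theta$. Since $\theta(A)$ does not decrease with $c$, we also have $\vartheta_c\to\underline\theta$ as $c$ tends to the end. Now apply Lemmas 4.2–4.4. ∎

Both constants in the second display are best possible; see Section 7.4.

**Theorem 4.2** *Suppose that $P$ is tail monotone and compact subsets of $\mathcal X$ are small.*

*(i) If $\underline\theta>0$ at every open end, the chain is geometrically ergodic.*

*(ii) If the chain is geometrically ergodic, then $\overline\theta>0$ at every open end, and $\underline\theta>0$ at every open end where $P$ is doubly monotone.*

*In particular, if the extremal index exists at every open end, the chain is geometrically ergodic if and only if these indices are positive.*

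Proof: (i) At an open right end, choose $c$ with $\vartheta_c>0$. Apply Lemma 4.3 to $f(x)=\mathbf 1_D(x)\pi[x,\infty)^{-1/4}$, and call the resulting function $W_+$. It tends to infinity at that end. It is finite everywhere, being non-decreasing and integrable.

For $x\notin D$ and a fixed $y\in D$ we have $PW_+(x)\le PW_+(y)\le W_+(y)$. Hence $PW_+\le(1-a)W_++W_+(y)$ on all of $\mathcal X$.

Define $W_-$ in the same way at the left end, and take $W_\pm=0$ at an end that is not open. Then $V=1+W_++W_-$ satisfies $PV\le(1-a)V+b$ for some $a>0$ and $b<\infty$. The set $C=\{V\le2b/a\}$ lies in a compact subset of $\mathcal X$, so it is small, and $PV\le(1-a/2)V+b\mathbf 1_C$.

(ii) Geometric ergodicity gives $\gamma_c>0$, so Theorem 4.1 applies. ∎

Positivity of the lower index can be checked from a single transition. Let
$$\chi=\limsup_{\pi(A)\to0}\mathbf P(X_1\in A\mid X_0\in A)$$
be the tail dependence coefficient at an open end.

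**Proposition 4.1** *At an open end where $P$ is monotone, $(1-\chi)^2/2\le\underline\theta\le1-\chi$.*

Proof: The upper bound follows from (2.2). For the lower bound we use Cheeger's argument as in [15]. Let $0<\phi<1-\chi$, and take $c$ so high that $\mathbf P(X_1\notin B\mid X_0\in B)\ge\phi$ for all upper sets $B\subseteq D$.

The level sets of $H=H_A$ are such sets, and $\mathbf E(H(X_1)-H(X_0))^2=2\operatorname{cap}(A)$ by Lemma 2.1(ii). Integrating over the level sets of $H^2$ and applying the Cauchy–Schwarz inequality,
$$2\phi\|H\|^2\le\mathbf E|H^2(X_1)-H^2(X_0)|\le2\|H\|\,(2\operatorname{cap}(A))^{1/2}.$$
Since $\|H\|^2\ge\pi(A)$, we get $\theta(A)\ge\phi^2/2$. ∎

**Corollary 4.1** *Under the assumptions of Theorem 4.2, suppose that at each open end either $P$ is doubly monotone or the limit defining $\chi$ exists. Then the chain is geometrically ergodic if and only if $\chi<1$ at every open end.*

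Proof: If $\chi<1$ then $\underline\theta>0$. If $\chi=1$ then $\underline\theta=0$, and when the limit exists, (2.2) also gives $\overline\theta=0$. Apply Theorem 4.2. ∎

## 5 Rates of Convergence for Doubly Monotone Chains

In this section $P$ is doubly monotone, and nothing is assumed about small sets.

Let $\sigma$ be the norm of $P$ on the space $L^2_0$ of centred functions. Equivalently, $\sigma$ is the maximal correlation of $X_0$ and $X_1$. Let
$$\lambda=\sup_A\ \limsup_n\big|\operatorname{Cov}(\mathbf 1_A(X_0),\mathbf 1_A(X_n))\big|^{1/n},$$
the supremum being over upper sets.

We compare $P$ with its multiplicative reversiblization $R=P^*P$ [7]. This operator is monotone, self-adjoint and positive semidefinite, and it has norm $\sigma^2$ on $L^2_0$. The comparison deletes the factors $P^*$ from $R^n$. The idea that deleting monotone steps increases dependence comes from the censoring and comparison inequalities of [24, 8]; see [28] for a copula version.

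**Lemma 5.1** *Let $B$ be an upper set, possibly $\mathcal X$, and put $P_B=\mathbf 1_BP\mathbf 1_B$ and $R_B=\mathbf 1_BR\mathbf 1_B$. If $f$ and $h$ are bounded, non-negative, non-decreasing and zero off $B$, then*
$$\langle h,R_B^nf\rangle\le\langle h,P_B^nf\rangle\qquad(n\ge0).$$

Proof: Any two upper sets are nested, so
$$\mathbf P(X_0\in A,X_1\in A')\le\min(\pi(A),\pi(A'))=\pi(A\cap A').$$
Integrating over level sets gives $\langle Ph,g\rangle\le\langle h,g\rangle$ for non-negative non-decreasing $g$ and $h$.

We argue by induction on $n$, for all $h$ at once. The case $n=0$ is trivial. The function $g=PR_B^{n-1}f$ is non-decreasing, and $P_B^*h$ satisfies the same hypotheses as $h$. Hence
$$\langle h,R_B^nf\rangle=\langle Ph,g\rangle\le\langle h,g\rangle=\langle P_B^*h,R_B^{n-1}f\rangle\le\langle P_B^*h,P_B^{n-1}f\rangle=\langle h,P^n_Bf\rangle. \qquad∎$$

**Theorem 5.1** *For a doubly monotone chain,*
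$$\sigma^2\le\lambda\le\sigma .$$
*If $\mathcal X$ is finite and $\lambda_2$ is the second largest modulus of an eigenvalue of $P$, then $\sigma^2\le\lambda_2\le\sigma$.*

Proof: Clearly $\lambda\le\sigma$. For an upper set $A$ let $f_A=\mathbf 1_A-\pi(A)$. Apply Lemma 5.1 with $B=\mathcal X$ and $f=h=\mathbf 1_A$, and subtract $\pi(A)^2$. This gives
$$\langle f_A,R^nf_A\rangle\le\langle f_A,P^nf_A\rangle .$$
So the spectral measure of $f_A$ for $R$ is carried by $[0,\lambda]$. The functions $f_A$ span a dense subspace of $L_0^2$, whence $\sigma^2\le\lambda$. In the finite case, $\lambda\le\lambda_2\le\sigma$. ∎

Both bounds on $\lambda$ are attained (Section 7.4). The lower bound fails in Example 3.2, so monotonicity of $P^*$ cannot be dropped.

Let $m\in\mathcal X$ be a median of $\pi$. Define $\Theta$ as the infimum of $\theta(A)$ over all upper sets $A\subseteq(m,\infty)$ and all lower sets $A\subseteq(-\infty,m)$, computed with $c=m$ in both cases.

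**Theorem 5.2** *For a doubly monotone chain,*
$$\Theta/4\le1-\sigma^2\le4\Theta .$$

Proof: The function $H_A$ vanishes on a set of mass at least $1/2$. So $\operatorname{Var}H_A\ge\|H_A\|^2/2\ge\pi(A)/2$. By Lemma 2.1(ii), $\operatorname{cap}(A)\ge(1-\sigma)\operatorname{Var}H_A$. Hence $\Theta\ge(1-\sigma)/2\ge(1-\sigma^2)/4$.

For the other inequality assume $\Theta>0$, and write $\mathcal E(f)=\langle f,(I-R)f\rangle$. Let $D=\mathcal X\cap(m,\infty)$, and let $f\in\mathcal K$ be bounded with $\|f\|=1$. Jensen's inequality for the spectral measure of $R_D$, followed by Lemmas 5.1 and 4.4, gives
$$\sum_{n\ge0}\langle f,Rf\rangle^n\le\sum_{n\ge0}\langle f,R_D^nf\rangle\le\langle f,Gf\rangle\le4/\Theta .$$
Thus $\mathcal E(f)\ge(\Theta/4)\|f\|^2$ for bounded $f\in\mathcal K$. The same holds on the left of $m$.

Now let $f$ be bounded, non-decreasing and centred. Split $f-f(m)$ into its positive and negative parts $f_+$ and $f_-$. Then
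$$\mathcal E(f)=\mathcal E(f_+)+\mathcal E(f_-)+2\langle f_+,Rf_-\rangle\ge\frac\Theta4\|f-f(m)\|^2\ge\frac\Theta4\|f\|^2 .$$
Taking $f=R^nf_A$ gives
$$\langle f_A,R^{2n+1}f_A\rangle\le(1-\Theta/4)\langle f_A,R^{2n}f_A\rangle$$
for all $n$. So the spectral measure of $f_A$ is carried by $[0,1-\Theta/4]$. Density of the span of the $f_A$ finishes the proof. ∎

**Theorem 5.3** *For a doubly monotone chain the following are equivalent:*

*(i) the chain is geometrically ergodic;*

*(ii) $\underline\theta>0$ at every open end;*

*(iii) $\chi<1$ at every open end;*

*(iv) $\sigma<1$.*

Proof: The covariances defining $\lambda$ are bounded by $\beta(n)$. So (i) gives $\lambda<1$, and Theorem 5.1 gives (iv). Conversely, an irreducible aperiodic chain with an $L^2$ spectral gap is geometrically ergodic [13].

By Theorem 5.2, (iv) is equivalent to $\Theta>0$. For $A\supseteq A_0$ we have $\theta(A)\ge\operatorname{cap}(A_0)>0$. Hence $\theta(A)$ can approach 0 only at an open end, and $\Theta>0$ is equivalent to (ii). Finally, (ii) and (iii) are equivalent by Proposition 4.1. ∎

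For the SSM chains of [26], the bounds hold in total variation with explicit constants.

**Corollary 5.1** *For an SSM chain,*
$$\beta(n)\le\tfrac83\,\sigma^n\le\tfrac83\,(1-\Theta/4)^{n/2}.$$
*The rate $\rho=\limsup_n\beta(n)^{1/n}$ satisfies $\sigma^2\le\rho\le\sigma$ and $\Theta/8\le1-\rho\le4\Theta$.*

Proof: Let $x<y$. The $n$-step density is totally positive, so the densities of $P^n(x,\cdot)$ and $P^n(y,\cdot)$ cross at most once. Their total variation distance is therefore $P^n(y,A)-P^n(x,A)$ for some upper set $A$. By monotonicity and the definition of $\sigma$,
$$P^n(y,A)\le\mathbf P(X_n\in A\mid X_0\ge y)\le\pi(A)+\tfrac12\sigma^n\pi[y,\infty)^{-1/2}.$$
Likewise $P^n(x,A)\ge\pi(A)-\tfrac12\sigma^n\pi(-\infty,x]^{-1/2}$.

Take for $x$ and $y$ the minimum and maximum of two independent draws from $\pi$. The mean of the distance above is then at least $\beta(n)$. Each of the two inverse square roots has mean at most $\int_0^12(1-s)s^{-1/2}ds=8/3$. This proves $\beta(n)\le\frac83\sigma^n$.

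The remaining claims follow from $\lambda\le\rho$ and Theorems 5.1 and 5.2. ∎

## 6 Extremal Index Zero and Polynomial Ergodicity

When $\theta(A)\to0$, the speed of this convergence determines the polynomial order of the chain. At an open right end where $P$ is monotone, let
$$\ell(x)=1/\theta([x,\infty))\quad(x\in D),\qquad \ell(x)=0\quad(x\notin D).$$
This is the mean cluster size at level $x$. By Lemma 2.2, $\ell(x)\sim\pi[x,\infty)\,t(x)/\log2$ at that end, where $t(x)$ is the median time for $M_n$ to reach $x$. Away from the end $\ell$ is bounded. So whether $\pi(\ell^r)$ is finite depends only on the laws of the maxima.

**Lemma 6.1** *For $r>0$, the conditions $\pi(\ell^r)<\infty$, $\mathbf E\tau^r<\infty$ and $\nu[\tau^{r+1}]<\infty$ are equivalent.*

Proof: The last two are equivalent because $\mathbf E\tau^r=\nu[\sum_{j=1}^\tau j^r]$ by (2.1).

Formula (2.1) also gives $\mathbf P(X_0\in A,\tau\le n)\le n\operatorname{cap}(A)$. So $\ell(x)\ge2n$ implies $\pi[x,\infty)\le2\mathbf P(\tau>n)$. Therefore $\pi(\ell\ge2n)\le2\mathbf P(\tau>n)$, and the second condition implies the first.

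Assume now that $\pi(\ell^r)<\infty$. Let $h(x)=\mathbf E_x\tau=G\mathbf 1_D(x)$ and $A_t=\{h>t\}$. The strong Markov property at the first visit to $D\setminus A_t$ gives $G\mathbf 1_{D\setminus A_t}\le t$. Thus $G\mathbf 1_{A_t}>t$ on $A_{2t}$, and Lemma 2.1(iv) yields
$$t\operatorname{cap}(A_{2t})\le\pi(A_t).\tag{6.1}$$

If $x\in A_{2t}$ and $\ell(x)\le\varepsilon t$, then (6.1) gives $\pi[x,\infty)\le\varepsilon\pi(A_t)$. Hence
$$\pi(A_{2t})\le\varepsilon\pi(A_t)+\pi(\ell>\varepsilon t).$$
Take $\varepsilon=2^{-r-1}$, multiply by $t^{r-1}$ and integrate over $(0,T)$. The first term on the right can be absorbed into the left side. Letting $T\to\infty$ gives $\int_0^\infty t^{r-1}\pi(A_t)\,dt<\infty$.

By (6.1), $\int_0^\infty t^r\operatorname{cap}(A_t)\,dt<\infty$. In other words, $Z=\max_{n<\tau}h(X_n)$ lies in $L^{r+1}(\nu)$.

The Garsia–Neveu lemma [9] states the following. If $(U_n)$ is adapted and non-decreasing, with $U_{-1}=0$ and $\mathbf E[U_\infty-U_{n-1}\mid\mathcal F_n]\le\mathbf E[Z\mid\mathcal F_n]$, then $\|U_\infty\|_p\le p\|Z\|_p$ for $p\ge1$. We apply it to $U_n=\min(\tau,n+1)$ under the normalized measure $\nu$. The conditional expectation on the left is then $h(X_n)\mathbf 1_{\{n<\tau\}}$, which is at most $Z$. It follows that $\nu[\tau^{r+1}]<\infty$. ∎

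The next lemma is standard. We include its derivation to cover $r<1$.

**Lemma 6.2** *Let $C$ be small with $\pi(C)>0$, let $\tau_C$ be its return time, and let $r>0$. If $\sup_{x\in C}\mathbf E_x\tau_C^{r+1}<\infty$, then $\sum_nn^{r-1}\beta(n)<\infty$.*

Proof: Under this hypothesis, the subgeometric ergodic theorem [29; 5, Chapter 16] bounds $\sum_nn^r\|\mu P^n-\mu'P^n\|_{TV}$ by a constant times $\mathbf E_\mu\tau_C^{r+1}+\mathbf E_{\mu'}\tau_C^{r+1}$.

Fix $x_0\in C$ from which the chain converges to $\pi$. Apply the bound to the pairs $(\delta_x,\delta_{x_0})$ for $x\in C$, and to $(\delta_{x_0},\delta_{x_0}P)$. Since total variation distances are non-increasing in $n$,
$$d(n):=\sup_{x\in C}\|P^n(x,\cdot)-\pi\|_{TV}\le O(n^{-r-1})+\sum_{k\ge n}\epsilon_k,\qquad \sum_kk^r\epsilon_k<\infty,$$
where $\epsilon_k=\|P^k(x_0,\cdot)-P^{k+1}(x_0,\cdot)\|_{TV}$. Hence $\sum n^{r-1}d(n)<\infty$.

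Finally, $\beta(2n)\le\mathbf P(\tau_C>n)+d(n)$, and $\mathbf E\tau_C^r<\infty$ by Kac's formula. ∎

**Theorem 6.1** *Suppose that $P$ is tail monotone and compact subsets of $\mathcal X$ are small. For every $r>0$,*
$$\sum_{n\ge1}n^{r-1}\beta(n)<\infty\iff\pi(\ell^r)<\infty\ \text{ at every open end.}$$

Proof: Suppose the series converges, and let $a(n)=\mathbf P(\tau>n)$. Considering the time intervals $[0,n]$ and $[2n,3n]$ gives $a(3n)\le a(n)^2+\beta(n)$. Since $a(n)\to0$, the numbers $b_k=3^{kr}a(3^k)$ eventually satisfy
$$b_{k+1}\le b_k/2+3^{(k+1)r}\beta(3^k).$$
They are therefore summable. So $\mathbf E\tau^r<\infty$, and Lemma 6.1 applies.

For the converse put $p=r+1$. At an open right end let $\varphi_+(x)=\mathbf E_x\tau^p$. This function lies in $\mathcal K$, being a non-negative combination of the $Q^n\mathbf 1_D$. It is finite, because $\operatorname{cap}([x,\infty))\varphi_+(x)\le\nu[\tau^p]<\infty$ by Lemma 6.1. The function $P\varphi_+$ is non-decreasing and at most $\varphi_+$ on $D$, so it is finite too. Define $\varphi_-$ in the same way at the left end, using a level no higher than $c$.

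Let $\varepsilon=2^{-p-1}$. By monotonicity and dominated convergence, we can choose an upper set $A$ and a lower set $B$, beyond the respective levels, such that
$$P(\varphi_+\mathbf 1_A)\le\varepsilon\ \text{ on }B,\qquad P(\varphi_-\mathbf 1_B)\le\varepsilon\ \text{ on }A,$$
and such that $C=\mathcal X\setminus(A\cup B)$ is compact with $\pi(C)>0$. At an end that is not open, take the set to be empty and the function to be zero.

Let $\psi(x)=\mathbf E_x\min(T_C,N)^p$, where $T_C$ is the first entrance time of $C$. Let $K<\infty$ be the larger of $\sup_AP(\psi\mathbf 1_B)$ and $\sup_BP(\psi\mathbf 1_A)$.

From $x\in A$, the exit time of $A$ is at most $\tau$. Summing over the steps before this exit, the mean of $\psi$ at the exit point is at most $K\mathbf E_x\tau\le K\varphi_+(x)$. Therefore $\psi\le2^p(1+K)\varphi_+$ on $A$, and similarly on $B$. It follows that $K\le2^p(1+K)\varepsilon$, so $K\le1$.

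Letting $N\to\infty$ gives $\mathbf E_xT_C^p\le2^{p+1}(\varphi_+(x)+\varphi_-(x))$. Since $P\varphi_\pm$ are bounded on $C$, Lemma 6.2 applies. ∎

## 7 Some Examples

### 7.1 Random walk Metropolis

Let the target density $g$ be positive and continuous on $\mathbb R$, and monotone near each of $\pm\infty$. As in [26], let the increments be uniform on $(-\delta,\delta)$. The chain is irreducible and aperiodic, and compact sets are small [19].

**Theorem 7.1** *This chain is geometrically ergodic if and only if*
$$\limsup_{u\to\infty}\frac{\pi(u+\delta,\infty)}{\pi(u,\infty)}<1$$
*and the reflected condition holds at $-\infty$. If $g(x)\asymp|x|^{-1-\alpha}$ at both ends, with $\alpha>0$, then $M_n/n^{1/(2+\alpha)}$ is asymptotically tight in $(0,\infty)$, and $\sum n^{r-1}\beta(n)<\infty$ exactly when $r<\alpha/2$.*

Proof: For large $u$,
$$P(x,(u,\infty))=\begin{cases}0,&x\le u-\delta,\\[2pt] \dfrac{1}{2\delta g(x)}\displaystyle\int_u^{x+\delta}g(y)\,dy,&u-\delta<x\le u,\\[8pt] 1-(u+\delta-x)^+/(2\delta),&x>u.\end{cases}$$
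This is non-decreasing in $x$. By reversibility, the chain is doubly tail monotone.

We have $\mathbf P(X_0>u\ge X_1)=\int_u^{u+\delta}g(x)(u+\delta-x)\,dx/(2\delta)$, which lies between $\pi(u,u+\delta)/4$ and $\pi(u,u+\delta)/2$. Corollary 4.1 gives the first claim.

For the second we show that $\operatorname{cap}([x,\infty))\asymp x^{-2-\alpha}$. The upper bound is the Dirichlet principle for reversible chains, applied to the function rising linearly from 0 at $x/2$ to 1 at $x$.

For the lower bound let $y_j=c+j\delta/3$ and $H=H_{[x,\infty)}$. In Lemma 2.1(ii), keep only the transitions between $[y_{j-1},y_j]$ and $[y_{j+1},y_{j+2}]$. Monotonicity of $H$ and the Cauchy–Schwarz inequality give
$$\operatorname{cap}([x,\infty))\gtrsim\sum_{c\le y_j<x}g(y_j)\big(H(y_{j+1})-H(y_j)\big)^2\ge\Big(\sum_{c\le y_j<x}1/g(y_j)\Big)^{-1}\asymp x^{-2-\alpha}.$$
Hence $\ell(x)\asymp x^2$. Lemma 2.2 and Theorem 6.1 finish the proof. ∎

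The first condition lies between the necessary and the sufficient conditions of [19], and the threshold $\alpha/2$ agrees with [11]. For the Cauchy chain of [26], the maximum has order $n^{1/3}$, against $n$ for independent sampling.

### 7.2 The two-variable Gibbs sampler

Let $(X,Y)$ have a positive density on an open rectangle. Suppose that each conditional law is stochastically non-decreasing in the conditioning variable. Let $A_s$ and $B_s$ be the upper sets of marginal probability $s$ for $X$ and $Y$, and put $k(s)=\mathbf P(Y\in B_s\mid X\in A_s)$.

**Theorem 7.2** *The Gibbs sampler for $(X,Y)$ is geometrically ergodic if and only if $\limsup_{s\to0}k(s)<1$ and the same holds for lower sets.*

Proof: It suffices to consider the $X$-chain, which is reversible and monotone. Let $h(y)=\mathbf P(X\in A_s\mid Y=y)$, so that $\mathbf P(X_0\in A_s,X_1\in A_s)=\mathbf Eh(Y)^2$.

The average of $h$ on $B_s$ is $k=k(s)$, so $\mathbf Eh(Y)^2\ge k^2s$. Off $B_s$, monotonicity gives $h\le k$, and $h$ has integral $(1-k)s$ there. So $\mathbf E[h(Y)(1-h(Y))]\ge(1-k)^2s$. Together,
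$$k^2\le\mathbf P(X_1\in A_s\mid X_0\in A_s)\le1-(1-k)^2 .$$
Apply Theorem 5.3. ∎

### 7.3 Nonlinear autoregressions and the unadjusted Langevin algorithm

Let $X_n=a(X_{n-1})+Z_n$ be stationary, where $a$ is non-decreasing and the i.i.d. noise has a positive log-concave density on $\mathbb R$. Such a chain is SSM [12], and in general it is not reversible.

This covers the Gaussian autoregression of [26]. It also covers the unadjusted Langevin algorithm, with $a(x)=x-hU'(x)$ and $hU''\le1$, whenever it has a stationary law. By Corollary 5.1, total variation convergence at any rate $\rho<1$ forces one-step $L^2$ contraction by a factor at most $\sqrt\rho$. It also makes both lower extremal indices at least $(1-\rho)/4$. No drift function or overshoot estimate is required.

### 7.4 Sharpness

Consider the birth and death chain on $\{0,1,\dots\}$ with upward probability $a>0$ and downward probability $b>a$, where $a+b<1$. It is doubly monotone. The gambler's ruin formula gives $\underline\theta=\overline\theta=(b-a)^2/b$, while $\gamma=(\sqrt b-\sqrt a)^2$. The ratio $\underline\theta/\gamma=(1+\sqrt{a/b})^2$ ranges over $(1,4)$. Neither constant in the second part of Theorem 4.1 can therefore be improved.

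For reversible monotone chains, the spectral theorem gives $\lambda=\sigma$. For the other extreme in Theorem 5.1, let
$$X_n=\min\big(X_{n-1}/a,\ E_n/(1-a)\big),\qquad 0<a<1,$$
with i.i.d. standard exponential $E_n$. The stationary law is standard exponential. The reversed chain multiplies its state by $a$ and, with probability $1-a$, adds an independent standard exponential [4]. So the chain is doubly monotone.

We have
$$\operatorname{Cov}(\mathbf 1_{\{X_0>y\}},\mathbf 1_{\{X_n>y\}})=e^{-2y}(e^{a^ny}-1),$$
so $\lambda=a$. Since $\{X_0<a\varepsilon\}\subseteq\{X_1<\varepsilon\}$, the correlation of these two events tends to $\sqrt a$ as $\varepsilon\to0$. Thus $\sigma^2=\lambda$.
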